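\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hs}{h^*_\alpha}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Regret Analysis of Quantile-Optimal Policy Learning\\ under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

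\begin{document}
\maketitle

\begin{abstract}
We revisit offline learning of a policy that maximizes the average structural $\alpha$-quantile of the reward, when the logged actions are confounded and an instrument is available. \citet{chen2025} proved regret bounds for two pessimistic algorithms in this setting, one constrained and one regularized. A proof has three tasks: (i) converting a small empirical minimax loss into a small conditional moment residual, (ii) placing the pessimistic estimate near the truth, and (iii) proving uniform concentration for a discontinuous moment function. We settle (i) by completing a square. The resulting inequality holds for every hypothesis, so it serves both algorithms and reduces (ii) to compactness. For (iii) we apply Bernstein's inequality on one finite net, with no chaining, peeling or Rademacher complexity. We recover both regret theorems under their original assumptions, with explicit constants. The argument also removes the loss in the exponent for the regularized algorithm, so that both algorithms have regret $\tilde\cO(n^{-1/2})$ for linear classes.
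\end{abstract}

\section{Introduction}

In offline decision making, a policy is chosen from records produced by someone else's decisions. Those decisions may have depended on unrecorded variables that also affect the reward, and they may have left many actions untried. When the objective is a quantile of the reward, the equation that corrects for the confounding is also nonlinear.

\citet{chen2025}, henceforth CCQCY, handle this problem by combining an instrumental variable (IV), a minimax loss and pessimism. Let $\eta_n$ be the rate of uniform concentration of their function classes. Their main result is that the solution set algorithm has regret $\cO(\eta_n)$ and that the regularized algorithm has regret $\cO(\eta_n^{1-\epsilon_R})$ for any fixed $\epsilon_R\in(0,1)$. For linear classes, $\eta_n=\tilde\cO(n^{-1/2})$.

In this paper we give a short and elementary proof of that result. Write $\cL_n$ for the empirical loss, $\cT h$ for the conditional moment residual of a hypothesis $h$, and $\hs$ for the truth. The proof rests on the inequality
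\begin{equation}\label{eq:intro}
\|\cT h\|_2^2\le 4\bigl(\cL_n(h)-\cL_n(\hs)\bigr)+\cO(\eta_n^2)\qquad\text{for every hypothesis }h .
\end{equation}
The loss difference on the right is exactly what one algorithm constrains and the other penalizes.

\paragraph{Our contributions.}
We simplify three parts of the analysis. First, we prove \eqref{eq:intro} in a few lines. The quadratic penalty already present in $\cL_n$ absorbs the sampling error, and one test function then completes a square. Second, we deduce consistency and regret for both algorithms from \eqref{eq:intro}. This allows $\epsilon_R=0$ and makes the ``sample criterion'' assumption of CCQCY unnecessary. Third, we prove their concentration event from the scalar Bernstein inequality, which is the only result we quote. Table~\ref{tab} shows what is replaced.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.28\textwidth}}
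\toprule
Task & CCQCY (Appendices E, G, I, J) & This paper\\
\midrule
Residual on the solution set & Comparison of losses with different penalty weights, then a two-case analysis over all test functions & Inequality \eqref{eq:intro}\\[3pt]
Consistency & A second lower bound on $\cL_n$, again in two cases, and compactness & \eqref{eq:intro} and compactness\\[3pt]
Regularized regret & A self-bounding argument with a further case split & \eqref{eq:intro} and the maximum of a parabola\\[3pt]
Concentration & A modulus-of-continuity theorem under bracketing entropy, and a critical-radius theorem & Bernstein's inequality and one union bound\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab}
\end{table}

\subsection{Related Literature}
The model, the algorithms and the assumptions are those of CCQCY, and we know of no other proof of their theorem. The devices we use all have precedents, which we record here.

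\paragraph{Offline decision making.}
Reducing regret to the evaluation error of one policy is the standard use of pessimism \citep{jin2021,xie2021}. \citet{nguyen2024} showed that constrained and regularized pessimism attain the same rate in unconfounded reinforcement learning. Our last step, which offsets a linear value error against a quadratic penalty, is of the same kind as their decoupling argument. Under confounding, the closest predecessor of CCQCY is \citet{chen2023}, who treat the mean reward and whose analysis of the solution set CCQCY adapt. \citet{liao2026} extend the confidence set approach to several source domains, also for mean rewards.

\paragraph{Minimax estimation.}
Bounding a minimax loss from below by testing against a multiple of the residual is a familiar step for linear conditional moment models \citep{dikkala2020,bennett2023,olivas2025}. We use it with the fixed multiple $1/2$, and linearity plays no role. Letting a negative quadratic term absorb fluctuations is the idea behind offset complexities \citep{liang2015}.

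\paragraph{Quantile models.}
The quantile IV model is due to \citet{chernozhukov2005}, and the local curvature condition follows \citet{chenpouzo2012}. Our change of measure step is the one in CCQCY. The compactness argument is classical \citep[Section~5.2]{vaart1998} and appears in their proof too. Bracketing indicators by a supremum-norm net follows \citet{chen2003}, and nets are commonly paired with Bernstein's inequality in quantile regression; see, for example, \citet{jacobson2026}. Here that pairing replaces the tools that CCQCY draw from \citet{geer2000} and \citet{wainwright2019}.

\subsection{Notation}
We write $\EE$ for expectation under the offline distribution and $\EE_n$ for the sample average. The corresponding $L^2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_{n,2}$, and $\langle f,g\rangle=\EE[fg]$. The supremum norm is $\|\cdot\|_\infty$. The symbol $\tilde\cO$ hides powers of $\log n$.

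\subsection{Roadmap}
Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The regret analysis is proved in \S\ref{app:main} and the concentration bound in \S\ref{app:conc}.

\section{Offline Decision Making}\label{sec:problem}

\paragraph{The offline data.}
We observe $n$ independent copies of $(X,Z,A,Y)$, consisting of a context, an instrument, an action and a real reward. An unobserved variable may influence both $A$ and $Y$.

\paragraph{The interventional process.}
At deployment, the context is drawn from a known density $\tilde p$ and the action from a policy $\pi(\cdot\mid x)$. For a bounded function $h(a,x)$, let
\[
v(h,\pi):=\EE_{X\sim\tilde p,\;A\sim\pi(\cdot\mid X)}[h(A,X)].
\]
This functional is linear in $h$, and $|v(h,\pi)|\le\|h\|_\infty$.

\paragraph{Objective and regret.}
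Fix $\alpha\in(0,1)$. The structural quantile function $\hs(a,x)$ is the $\alpha$-quantile of the potential reward $Y(a)$ given $X=x$. Let $\pi^*$ maximize $v(\hs,\cdot)$, and set
\[
\Reg(\pi):=v(\hs,\pi^*)-v(\hs,\pi).
\]

\section{Pessimistic Policy Learning Algorithms}\label{sec:alg}

\subsection{Identification and Minimax Estimation}

\begin{assumption}[Quantile IV Model]\label{a:model}
Almost surely, $\PP(Y\le\hs(A,X)\mid X,Z)=\alpha$.
\end{assumption}

Define the moment function and its conditional mean by
\[
W_h:=\ind\{Y\le h(A,X)\}-\alpha,\qquad \cT h:=\EE[W_h\mid X,Z].
\]
Then $|W_h|\le1$, and Assumption~\ref{a:model} says that $\cT\hs=0$. Given a class $\cH$ of hypotheses $h(a,x)$ and a class $\Theta$ of test functions $\theta(x,z)$, the empirical loss is
\[
\cL_n(h):=\sup_{\theta\in\Theta}F_n(h,\theta),\qquad
F_n(h,\theta):=\EE_n[W_h\theta]-\tfrac12\|\theta\|_{n,2}^2 .
\]

\subsection{The Two Algorithms}

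\paragraph{The solution set algorithm.}
For a threshold $e_n>0$, let
\[
\cS(e_n):=\Bigl\{h\in\cH:\cL_n(h)\le\inf_{\cH}\cL_n+e_n\Bigr\},\qquad
\hat\pi\in\argmax_\pi\inf_{h\in\cS(e_n)}v(h,\pi).
\]

\paragraph{The regularized algorithm.}
For a weight $\lambda_n>0$, let
\[
\hat\pi_R\in\argmax_\pi\inf_{h\in\cH}\bigl\{v(h,\pi)+\lambda_n\cL_n(h)\bigr\}.
\]
CCQCY subtract the constant $\lambda_n\inf_{\cH}\cL_n$ from this objective, which changes no optimizer.

We write $\hat h^\pi$ and $\hat h^\pi_R$ for the respective inner minimizers at the policy $\pi$. Like CCQCY, we take the optimizers to exist; see also Remark~\ref{rem:attain}.

\section{Theoretical Results}\label{sec:theory}

We first compare the loss with the residual, then localize the estimates, and then bound the regret. These statements are deterministic on one event $\cE$. They hold for each fixed $n$, so the function classes may depend on $n$. The probability of $\cE$ is treated last.

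\subsection{Analysis of the Empirical Loss}

Assumption~\ref{a:model} and the following three assumptions are in force throughout.

\begin{assumption}[Identifiability and Realizability]\label{a:id}
The class $\cH$ contains $\hs$, and every $h\in\cH$ with $\cT h=0$ satisfies $\|h-\hs\|_\infty=0$.
\end{assumption}

\begin{assumption}[Compatibility]\label{a:comp}
Every $h\in\cH$ satisfies $\inf_{\theta\in\Theta}\|\theta-\cT h\|_2\le\epsilon_\Theta$.
\end{assumption}

\begin{assumption}[Regularity of the Classes]\label{a:reg}
The class $\cH$ is compact for $\|\cdot\|_\infty$. The class $\Theta$ is star-shaped, meaning that $r\theta\in\Theta$ for $\theta\in\Theta$ and $r\in[0,1]$. The two classes are uniformly bounded by $L_h$ and $L_\theta$, respectively.
\end{assumption}

For $\eta_n>0$, let $\cE$ be the event that, for all $h\in\cH$ and $\theta\in\Theta$,
\begin{equation}\label{eq:event}
\bigl|(\EE_n-\EE)[W_h\theta]\bigr|\le\eta_n(\|\theta\|_2+\eta_n),\qquad
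\bigl|(\EE_n-\EE)[\theta^2]\bigr|\le\tfrac12(\|\theta\|_2^2+\eta_n^2).
\end{equation}
This is the event on which CCQCY state their theorems. Put
\[
\rho_n^2:=18\eta_n^2+\epsilon_\Theta^2 .
\]
Our bounds hold for any $\epsilon_\Theta$. When quoting rates we take $\epsilon_\Theta=\cO(n^{-1/2})=\cO(\eta_n)$, as CCQCY do, so that $\rho_n=\cO(\eta_n)$.

\begin{theorem}[Uncertainty Quantification]\label{t:loss}
On $\cE$, we have $\cL_n(\hs)\le\frac94\eta_n^2$ and
\begin{equation}\label{eq:key}
\|\cT h\|_2^2\le4\bigl(\cL_n(h)-\cL_n(\hs)\bigr)+\rho_n^2\qquad\text{for all }h\in\cH.
\end{equation}
In particular, $\|\cT h\|_2^2\le4e_n+\rho_n^2$ for all $h\in\cS(e_n)$, and $\hs\in\cS(e_n)$ whenever $e_n\ge\frac94\eta_n^2$.
\end{theorem}
\begin{proof}
See \S\ref{p:loss}.
\end{proof}

The lower bound on $\cL_n(h)$ that CCQCY prove for general $h$ is $\min\{\eta_n\|\cT h\|_2/2,\|\cT h\|_2^2\}-\cO(\eta_n^2)$. It becomes linear once the residual exceeds $\eta_n/2$. Inequality \eqref{eq:key} is quadratic at every scale, which is why one inequality suffices below.

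\subsection{Localization}

\begin{assumption}[Regularity of the Density]\label{a:dens}
Given $(A,X,Z)$, the reward $Y$ has a continuous density $p_{Y\mid A,X,Z}$, which is almost surely bounded by a constant $K$.
\end{assumption}

For $\epsilon>0$, define
\[
\gamma(\epsilon):=\inf\bigl\{\|\cT h\|_2:h\in\cH,\ \|h-\hs\|_\infty\ge\epsilon\bigr\},\qquad\inf\emptyset:=\infty .
\]

\begin{theorem}[Consistency]\label{t:cons}
Under Assumption~\ref{a:dens}, $\gamma(\epsilon)>0$ for every $\epsilon>0$. Moreover, the following hold on $\cE$.
\begin{itemize}
\item[(i)] If $4e_n+\rho_n^2<\gamma(\epsilon)^2$, then $\|h-\hs\|_\infty<\epsilon$ for every $h\in\cS(e_n)$.
\item[(ii)] If $8L_h/\lambda_n+\rho_n^2<\gamma(\epsilon)^2$, then $\|\hat h_R^\pi-\hs\|_\infty<\epsilon$ for every policy $\pi$.
\end{itemize}
\end{theorem}
\begin{proof}
See \S\ref{p:cons}.
\end{proof}

For a fixed class $\cH$, both conditions hold for all large $n$ provided that $e_n\to0$, $\rho_n\to0$ and $\lambda_n\to\infty$. This gives the two consistency theorems of CCQCY.

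\subsection{Regret of the Two Algorithms}

Let $p^*:=p_{Y\mid A,X,Z}(\hs(A,X))$. For a bounded function $g(a,x)$, set
\[
\dot\cT g:=\EE[p^*g(A,X)\mid X,Z],\qquad \|g\|_{\mathrm{ps}}:=\|\dot\cT g\|_2 .
\]
This is the pseudo-metric of CCQCY. Indeed, under Assumption~\ref{a:dens} we may differentiate
$\cT(\hs+rg)=\EE\bigl[\int_{-\infty}^{\hs+rg}p_{Y\mid A,X,Z}(y)\,dy\bigm| X,Z\bigr]-\alpha$
at $r=0$ by dominated convergence, and the derivative is $\dot\cT g$. Write $\cH_\epsilon:=\{h\in\cH:\|h-\hs\|_2\le\epsilon\}$.

\begin{assumption}[Local Curvature]\label{a:curv}
For some $\epsilon,c_0>0$, we have $\|h-\hs\|_{\mathrm{ps}}\le c_0\|\cT h\|_2$ on $\cH_\epsilon$. For the solution set algorithm, this is required only on $\cH_\epsilon\cap\cS(e_n)$.
\end{assumption}

\begin{assumption}[Change of Measure]\label{a:cov}
Some square-integrable function $b(X,Z)$ satisfies
\[
\EE[b(X,Z)\,p^*\mid A=a,X=x]=\frac{\tilde p(x)\,\pi^*(a\mid x)}{p(x,a)},
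\]
where the right side is the density of $(X,A)$ under $\pi^*$ relative to its offline law.
\end{assumption}

\begin{theorem}[Regret]\label{t:main}
Let Assumptions~\ref{a:curv} and~\ref{a:cov} hold, and put $\kappa:=c_0\|b\|_2$.
\begin{itemize}
\item[(i)] For every $e_n\ge\frac94\eta_n^2$, on the event $\cE\cap\{\hat h^{\pi^*}\in\cH_\epsilon\}$,
\[
\Reg(\hat\pi)\le\kappa\sqrt{4e_n+\rho_n^2}.
\]
\item[(ii)] For every $\lambda_n>0$, on the event $\cE\cap\{\hat h_R^{\pi^*}\in\cH_\epsilon\}$,
\[
\Reg(\hat\pi_R)\le\frac{\kappa^2}{\lambda_n}+\frac{\lambda_n\rho_n^2}{4}.
\]
\end{itemize}
Under the hypotheses of the corresponding part of Theorem~\ref{t:cons}, each bound holds on all of $\cE$.
\end{theorem}
\begin{proof}
See \S\ref{p:main}.
\end{proof}

Part (i) contains the regret theorem in Section~4.3 of CCQCY, which asserts the bound $c_0\|b\|_2\cdot\cO(\sqrt{e_n}+\eta_n)$ on the same event for $e_n>\frac{13}4\eta_n^2$. Part (ii) with $\lambda_n=\eta_n^{-(1+\epsilon_R)}$ gives $\cO(\eta_n^{1-\epsilon_R})$, which is the regret theorem in their Section~4.4. The choice $\lambda_n=1/\eta_n$ improves this to $\cO(\eta_n)$.

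\subsection{The Rate for Linear Classes}

A $\delta$-net of a class is a subset that approximates every member to within $\delta$ in $\|\cdot\|_\infty$.

\begin{theorem}[Concentration]\label{t:conc}
Let Assumption~\ref{a:dens} hold, and suppose that $\cH$ and $\Theta$ have finite $1/n$-nets whose cardinalities have product at most $N$. Let $L:=\max\{1,L_\theta\}$ and $\xi\in(0,1)$. Then $\cE$ holds with probability at least $1-\xi$ for
\[
\eta_n=6L\sqrt{\frac{(1+K)\log(4N/\xi)}{n}} .
\]
In particular, consider the linear classes
\[
\cH=\{\beta^\top\phi:\beta\in\RR^{H_n},\ |\beta|\le C_1\},\qquad
\Theta=\{\beta^\top\psi:\beta\in\RR^{J_n},\ |\beta|\le C_2\},
\]
where $|\cdot|$ is the Euclidean norm and $|\phi|,|\psi|\le1$ pointwise. For these one may take $L_\theta=C_2$ and $N=(1+2C_1n)^{H_n}(1+2C_2n)^{J_n}$.
\end{theorem}
\begin{proof}
See \S\ref{app:conc}.
\end{proof}

For the dimensions $H_n,J_n=\cO(\log n)$ considered by CCQCY, this gives $\eta_n=\tilde\cO(n^{-1/2})$. Take $e_n=\frac94\eta_n^2$, and take $\lambda_n=1/\eta_n$ or simply $\lambda_n=\sqrt n$. With $\kappa$ regarded as a constant, both bounds in Theorem~\ref{t:main} are then $\tilde\cO(n^{-1/2})$.

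For all large $n$, these bounds hold with probability at least $1-\xi$, provided that $\gamma(\epsilon)$ stays bounded away from zero. The consistency proofs of CCQCY also treat this quantity as independent of $n$. By Theorem~\ref{t:cons}, the proviso is automatic if $\cH$ is fixed, or if it grows inside a fixed compact class satisfying Assumption~\ref{a:id}.

\section{Discussion}\label{sec:disc}

The proof shows where the quantile structure matters. The indicator enters through the Lipschitz bound on $\cT$ and through one bracket in the concentration argument. The nonlinearity of $\cT$ is handled by the local curvature assumption, as in CCQCY. Theorem~\ref{t:loss} uses neither feature, and it applies to any moment function for which \eqref{eq:event} holds.

Our subject has been the main results of CCQCY, which concern instruments. Their appendices also state variants for negative controls, under a different coverage condition. Theorem~\ref{t:loss} applies to each of the two moment restrictions there. A regret bound would additionally need an analogue of \eqref{eq:transfer} below, and we make no claim about those variants.

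\appendix

\section{Proof of the Main Results of Section~\ref{sec:theory}}\label{app:main}

\subsection{Proof of Theorem~\ref{t:loss}}\label{p:loss}
We bound $F_n$ from both sides and then complete a square.

\begin{proof}
By the tower property, $\EE[W_h\theta]=\langle\cT h,\theta\rangle$. On $\cE$, since $\eta_n\|\theta\|_2\le\frac14\|\theta\|_2^2+\eta_n^2$,
\[
\Bigl|F_n(h,\theta)-\langle\cT h,\theta\rangle+\tfrac12\|\theta\|_2^2\Bigr|
\le\eta_n\|\theta\|_2+\tfrac14\|\theta\|_2^2+\tfrac54\eta_n^2
\le\tfrac12\|\theta\|_2^2+\tfrac94\eta_n^2 .
\]
Hence, for all $h\in\cH$ and $\theta\in\Theta$,
\[
\langle\cT h,\theta\rangle-\|\theta\|_2^2-\tfrac94\eta_n^2
\;\le\;F_n(h,\theta)\;\le\;\langle\cT h,\theta\rangle+\tfrac94\eta_n^2 .
\]
Since $\cT\hs=0$, the upper bound gives $4\cL_n(\hs)\le9\eta_n^2$. The lower bound, applied to $\theta/2\in\Theta$, gives
\[
4\cL_n(h)\ge2\langle\cT h,\theta\rangle-\|\theta\|_2^2-9\eta_n^2
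=\|\cT h\|_2^2-\|\cT h-\theta\|_2^2-9\eta_n^2 .
\]
Taking the supremum over $\theta$ and using Assumption~\ref{a:comp}, we get $4\cL_n(h)\ge\|\cT h\|_2^2-\epsilon_\Theta^2-9\eta_n^2$. Subtracting the bound on $4\cL_n(\hs)$ proves \eqref{eq:key}.

If $h\in\cS(e_n)$, then $\cL_n(h)-\cL_n(\hs)\le e_n$ because $\hs\in\cH$, and so $\|\cT h\|_2^2\le4e_n+\rho_n^2$. Finally, $\cL_n\ge0$ because $0\in\Theta$. Thus $\hs\in\cS(e_n)$ when $e_n\ge\frac94\eta_n^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cons}}\label{p:cons}
We show that a small residual forces a hypothesis to be close to $\hs$.

\begin{proof}
The conditional distribution function of $Y$ is $K$-Lipschitz, so $\|\cT h-\cT g\|_2\le K\|h-g\|_\infty$. Thus $h\mapsto\|\cT h\|_2$ is continuous on the compact set $\{h\in\cH:\|h-\hs\|_\infty\ge\epsilon\}$. It has no zero there by Assumption~\ref{a:id}, so $\gamma(\epsilon)>0$.

By definition, $\|\cT h\|_2<\gamma(\epsilon)$ implies $\|h-\hs\|_\infty<\epsilon$. Part (i) therefore follows from Theorem~\ref{t:loss}. For (ii), comparing the minimizer $h=\hat h_R^\pi$ with $\hs$ gives
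\[
\lambda_n\bigl(\cL_n(h)-\cL_n(\hs)\bigr)\le v(\hs-h,\pi)\le2L_h .
\]
By \eqref{eq:key}, $\|\cT h\|_2^2\le8L_h/\lambda_n+\rho_n^2<\gamma(\epsilon)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{p:main}
We treat the constraint as a penalty, so that one argument covers both algorithms.

\begin{proof}
In case (i), let $R=0$ on $\cS(e_n)$ and $R=\infty$ elsewhere; then $R(\hs)=0$ by Theorem~\ref{t:loss}. In case (ii), let $R=\lambda_n\cL_n$. In both cases the output $\bar\pi$ maximizes $\inf_{h\in\cH}\{v(h,\pi)+R(h)\}$. Let $\hat h$ be the inner minimizer at $\pi^*$. Then
\[
v(\hs,\bar\pi)+R(\hs)\ge\inf_{h\in\cH}\{v(h,\bar\pi)+R(h)\}\ge v(\hat h,\pi^*)+R(\hat h).
\]
Writing $g=\hs-\hat h$, we obtain
\begin{equation}\label{eq:pess}
\Reg(\bar\pi)\le v(g,\pi^*)-\bigl(R(\hat h)-R(\hs)\bigr).
\end{equation}
Now apply, in this order, Assumption~\ref{a:cov}, the tower property, the Cauchy--Schwarz inequality, and Assumption~\ref{a:curv} at $\hat h$:
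\begin{equation}\label{eq:transfer}
v(g,\pi^*)=\EE[b\,p^*g]=\langle b,\dot\cT g\rangle\le\|b\|_2\|g\|_{\mathrm{ps}}\le\kappa s,
\qquad s:=\|\cT\hat h\|_2 .
\end{equation}
In case (i), $R(\hat h)=R(\hs)=0$ and $s^2\le4e_n+\rho_n^2$, which proves the bound. In case (ii), \eqref{eq:key} gives $R(\hat h)-R(\hs)\ge\lambda_n(s^2-\rho_n^2)/4$, so
\[
\Reg(\hat\pi_R)\le\kappa s-\frac{\lambda_n s^2}{4}+\frac{\lambda_n\rho_n^2}{4}
\le\frac{\kappa^2}{\lambda_n}+\frac{\lambda_n\rho_n^2}{4}.
\]
The last assertion follows from Theorem~\ref{t:cons}, since $\|\cdot\|_2\le\|\cdot\|_\infty$.
\end{proof}

\begin{remark}\label{rem:attain}
The last assertion of Theorem~\ref{t:main} does not need the inner infimum to be attained. For $\tau>0$, choose $\hat h$ whose objective $v(\hat h,\pi^*)+R(\hat h)$ is within $\tau$ of the infimum and no larger than that of $\hs$. The proof of Theorem~\ref{t:cons} applies to this $\hat h$, and \eqref{eq:pess} gains an additive $\tau$. Now let $\tau\to0$.
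\end{remark}

\section{Concentration Bounds}\label{app:conc}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{boucheron2013}. For a fixed bounded function $u$ of one observation and any $t>0$, with probability at least $1-e^{-nt^2}$,
\begin{equation}\label{eq:bern}
(\EE_n-\EE)u\le\sqrt2\,t\,\|u\|_2+\tfrac13t^2\|u\|_\infty .
\end{equation}
The leading term already scales with $\|u\|_2$. A net at a single scale therefore yields both inequalities in \eqref{eq:event}.

\begin{proof}[Proof of Theorem~\ref{t:conc}]
Let $t:=\sqrt{\log(4N/\xi)/n}$, and note that $1/n\le\min\{t,t^2\}$. Let $q_{h,\theta}$ stand for any one of the four expressions $\pm W_h\theta$ and $\pm\theta^2$. For each pair $(g,\vartheta)$ of net points, define
\[
r:=|\vartheta|\cdot\ind\{|Y-g(A,X)|\le1/n\},\qquad u:=q_{g,\vartheta}+r .
\]
Then $|u|\le2L|\vartheta|\le2L^2$, and $\EE r\le2KL/n$ by the density bound. There are at most $4N$ such functions $u$. With probability at least $1-\xi$, all of them satisfy \eqref{eq:bern}, and we work on that event.

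Given $(h,\theta)$, choose net points $g$ and $\vartheta$ within $1/n$ of $h$ and $\theta$. The indicators in $W_h$ and $W_g$ can differ only when $|Y-g(A,X)|\le1/n$. Hence $|W_h\theta-W_g\vartheta|\le r+1/n$. Also $|\theta^2-\vartheta^2|\le2L/n$. For all four expressions, it follows that
\[
u-2r-2L/n\le q_{h,\theta}\le u+2L/n .
\]
Use the upper bound under $\EE_n$ and the lower bound under $\EE$. Then apply \eqref{eq:bern} with $\|u\|_2\le2L(\|\theta\|_2+t)$:
\begin{align*}
(\EE_n-\EE)q_{h,\theta}
&\le(\EE_n-\EE)u+4L(1+K)/n\\
&\le3Lt(\|\theta\|_2+t)+L^2t^2+4L(1+K)t^2\\
&\le3Lt\|\theta\|_2+8L^2(1+K)t^2\\
&\le\tfrac12\eta_n\|\theta\|_2+\tfrac14\eta_n^2 ,
\end{align*}
where the last line uses $\eta_n=6L\sqrt{1+K}\,t$. The final expression is at most $\eta_n(\|\theta\|_2+\eta_n)$. It is also at most $\frac12(\|\theta\|_2^2+\eta_n^2)$, because $2\eta_n\|\theta\|_2\le\|\theta\|_2^2+\eta_n^2$. This proves \eqref{eq:event}.

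For the linear classes, take a maximal $1/n$-separated subset of the Euclidean ball of radius $C$ in $\RR^d$. It approximates every point of the ball to within $1/n$. The open balls of radius $1/(2n)$ around its points are disjoint and lie in the ball of radius $C+1/(2n)$, so it has at most $(1+2Cn)^d$ points. Since $|\phi|,|\psi|\le1$, these sets of coefficients give the required nets of $\cH$ and $\Theta$.
\end{proof}

\end{document}
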